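\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bo}{\mathbf{0}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\h}{\mathsf{H}}
\newcommand{\sg}{\sigma}
\newcommand{\qed}{\hfill$\Box$\medskip}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Ker}{Kernel}
\DeclareMathOperator{\Ran}{Range}

\title{A Short Proof That the Rank-$r$ Newton's Iteration
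Converges Quadratically}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zeng proved that Newton's iteration, with the Jacobian truncated to the proper
rank, converges quadratically near any semiregular zero of a smooth mapping,
isolated or not. We give a short elementary proof. A single step lands within
$O(d^2)$ of the nearest zero, where $d$ is the distance to that zero. The balls
of radius $3d$ around the iterates are therefore nested, which gives the limit,
the fact that it is a zero, and the rate all at once. We also prove Zeng's
companion theorem on perturbed equations, and bound the distance from the limit
to the zero nearest the initial iterate.
\end{abstract}

\section{Introduction}

The textbook analysis of Newton's iteration compares every iterate with one
fixed solution. It extends to nonisolated solutions with little change, provided
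each iterate is compared with the solution {\em nearest to it}.

Let $\f$ be a smooth mapping with Jacobian $J(\x)$, and let $J(\x)_r$ be the
singular value decomposition of $J(\x)$ truncated after $r$ terms.
Zeng \cite{Zeng} introduced the {\em rank-$r$ Newton's iteration}
\begin{equation}\label{ni}
\x_{j+1} = N(\x_j), \qquad N(\x) := \x - J(\x)_r^\dagger\,\f(\x),
\end{equation}
where $\dagger$ denotes the Moore-Penrose inverse. His main theorem concerns
a {\em semiregular} zero, meaning one at which the zero set has the same
dimension as the kernel of the Jacobian. If $r$ is the rank of the Jacobian
there, then (\ref{ni}) converges quadratically from every nearby point to a
semiregular zero in the same branch. The system may have any shape, and the
rank of $J$ may exceed $r$ off the zero set.

The proof in \cite{Zeng}, which is the only one we know of, rests on four
lemmas and proceeds in four stages. Wedin's theorem is invoked to show that the
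leading singular subspaces of $J(\x)$ are Lipschitz in $\x$. Consecutive steps
are compared, giving linear convergence to a fixed point of $N$. A compactness
argument by contradiction shows that such a point is a zero. A second pass
through the estimates then raises the rate to quadratic.

We replace all four stages by the inequality
\begin{equation}\label{key}
\|N(\x)-\p\| \le c\,\|\x-\p\|^2, \qquad \mbox{$\p$ a zero nearest to $\x$},
\end{equation}
and the nested ball principle. The inequality is easy to prove because $J(\p)$
has rank exactly $r$ and $\x-\p$ is orthogonal to its kernel. The entire proof
consists of Lemma~\ref{l:mat}, Lemma~\ref{l:near} and the two paragraphs after
Theorem~\ref{t:main}. Its tools are the singular value decomposition, Weyl's
inequality and Taylor's formula, and it does not even use the continuity of $N$.
The later sections are supplements: \S\ref{s:pert} proves Zeng's theorem on
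perturbed equations, and \S\ref{s:geo} turns his geometric description of the
iteration into an estimate.

Moore-Penrose inverses in Newton's iteration go back to Ben-Israel \cite{Ben}.
Chu \cite{Chu} treats surjective Jacobians, and Dedieu and Kim \cite{DedKim}
treat Jacobians of constant rank. Measuring progress by the distance to the
solution set is an established technique, used for the Levenberg-Marquardt
method by Yamashita and Fukushima \cite{YamFuk} and by Fan and Yuan
\cite{FanYuan}, and in a general framework by Fischer \cite{Fischer}. Our nested
balls are a compact form of their argument. Those works assume a local error
bound, which we need neither assume nor derive. Schost and Spaenlehauer
\cite{SchSpa} obtain the analogues of the first inequality in (\ref{rate}) and of
(\ref{geo}) for a different Newton-like iteration under a transversality
hypothesis. Lee, Li and Zhi \cite{LLZ} study the step $N$ near an isolated
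singular zero through the theorems of Weyl and Wedin. Our two matrix lemmas are
elementary cases of Wedin's bounds \cite{Wedin}, and we prove them in full.

The ingredients of Lemma~\ref{l:near} already appear in \cite{Zeng}, where nearest
zeros serve to identify the limit and to describe the iteration informally.
What is new here is the estimate (\ref{key}) and its use as the whole
convergence proof.

\section{Preliminaries}

Throughout, $\F$ is $\R$ or $\C$, and $\|\cdot\|$ is the Euclidean norm or the
matrix norm it induces. As in \cite{Zeng}, {\em smooth} means twice continuously
differentiable over $\R$ and holomorphic over $\C$.

The singular values of a matrix $A$ are $\sg_1(A)\ge\sg_2(A)\ge\cdots$, padded
with zeros, and we put $\sg_0(A)=\infty$. For $i\ge1$ they satisfy Weyl's
inequality $|\sg_i(A)-\sg_i(B)|\le\|A-B\|$; see \cite[\S8.6.1]{GVL}.
If $A=\sum_i\sg_i(A)\,\mathbf{u}_i\mathbf{v}_i^\h$ is a singular value
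decomposition and $\sg_r(A)>\sg_{r+1}(A)$, then the matrices
\[
A_r=\sum_{i=1}^r\sg_i(A)\,\mathbf{u}_i\mathbf{v}_i^\h
\qquad\mbox{and}\qquad
A_r^\dagger=\sum_{i=1}^r\sg_i(A)^{-1}\,\mathbf{v}_i\mathbf{u}_i^\h
\]
are determined by $A$. They satisfy $\|A_r^\dagger\|=1/\sg_r(A)$ and
$\|A-A_r\|=\sg_{r+1}(A)$, and both $A_r^\dagger A$ and $AA_r^\dagger$ are
orthogonal projections.

\begin{lemma}\label{l:mat}
Let $A$ and $B$ be matrices of the same size with $\sg_r(A)>\sg_{r+1}(A)$ and
$\rank B=r$. If $\e\perp\Ker B$, then
\[
\|(I-A_r^\dagger A)\,\e\| \le 2\,\|B^\dagger\|\,\|A-B\|\,\|\e\|.
\]
\end{lemma}

{\em Proof.}
Put $Q=I-A_r^\dagger A$. Weyl's inequality gives
$\|AQ\|=\sg_{r+1}(A)\le\|A-B\|$, so $\|BQ\|\le2\|A-B\|$.
The projections $Q$ and $B^\dagger B$ are Hermitian and $B^\dagger B\,\e=\e$.
Hence $Q\e=(B^\dagger BQ)^\h\e$, and the bound follows. \qed

\section{Semiregular zeros and nearest points}\label{s:semi}

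We recall the definitions from \cite[\S3]{Zeng}.

\begin{definition}[Semiregular Zero]\label{d:semi}
Let $\f:\Omega\to\F^n$ be smooth on an open set $\Omega\subset\F^m$.
A zero $\x_*$ of $\f$ has {\em dimension} $k$ if the zeros in some open
neighborhood $\Delta$ of $\x_*$ form the image of a differentiable injection
$\phi$, defined on a connected open set $\Lambda\subset\F^k$, with
$\phi(\z_*)=\x_*$ and $\rank\phi_\z(\z_*)=k$.
It is {\em semiregular} if in addition $k+\rank J(\x_*)=m$.
\end{definition}

Isolated zeros are the case $k=0$, with $\Lambda$ a single point.
As in \cite{Zeng}, the Jacobian $\phi_\z$ is understood to keep rank $k$ on an
open neighborhood $\Lambda_*$ of $\z_*$, and the points of $\phi(\Lambda_*)$ are
{\em in the same branch} as $\x_*$. This convention costs no generality
(Remark~\ref{r:diff}).

Fix a semiregular zero $\x_*$, let $r=\rank J(\x_*)$, and choose $\sg$ with
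$0<\sg<\sg_r(J(\x_*))$. On any sufficiently small open ball $W$ centered at
$\x_*$, the Jacobian has a Lipschitz constant $L>0$, and for $\x,\x'\in W$
the inequality of Weyl and the formula of Taylor give
\begin{gather}
\sg_r(J(\x)) \ge \sg \ge 2\,\sg_{r+1}(J(\x)), \label{gap}\\
\|\f(\x')-\f(\x)-J(\x)(\x'-\x)\| \le \tfrac{L}{2}\,\|\x'-\x\|^2. \label{taylor}
\end{gather}
In particular $N$ is well defined on $W$. Take a closed ball
$\Lambda_0\subset\Lambda_*$ centered at $\z_*$, of positive radius, with
$\phi(\Lambda_0)\subset W$. Set
\[
M=\phi(\Lambda_0), \qquad d(\x)=\min_{\p\in M}\|\x-\p\|, \qquad
S_\delta=\{\x : \|\x-\x_*\|<\delta\}.
\]
The minimum exists because $M$ is compact. The minimizer need not be unique.

\begin{lemma}[Nearest Zeros]\label{l:near}
Every $\p\in M$ is a semiregular zero in the same branch as $\x_*$, and
$\rank J(\p)=r$. For all sufficiently small $\delta>0$, if $\x\in S_\delta$ and
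$\p$ is a point of $M$ nearest to $\x$, then $\x-\p\perp\Ker J(\p)$.
\end{lemma}

{\em Proof.}
Let $\p=\phi(\z)$ with $\z\in\Lambda_0$. Differentiating $\f\circ\phi=\bo$
shows that $\Ker J(\p)$ contains the $k$-dimensional space $\Ran\phi_\z(\z)$.
By (\ref{gap}), $\rank J(\p)\ge r=m-k$. So the two spaces coincide and
$\rank J(\p)=r$. Thus Definition~\ref{d:semi} holds at $\p$ with the same
$\Delta$ and $\phi$.

As $\phi$ is injective, the compact set $\phi(\partial\Lambda_0)$ misses $\x_*$,
and so misses $S_{2\delta}$ for small $\delta$. If $\p=\phi(\z)$ is nearest to
$\x\in S_\delta$, then $\|\p-\x_*\|\le2\|\x-\x_*\|<2\delta$. Hence $\z$ is an
interior minimizer of $\|\x-\phi(\cdot)\|^2$, and
$\mathrm{Re}\big((\x-\p)^\h\phi_\z(\z)\,\w\big)=0$ for all $\w\in\F^k$.
Using $i\w$ as well as $\w$ when $\F=\C$, we obtain
$\x-\p\perp\Ran\phi_\z(\z)=\Ker J(\p)$. \qed

\begin{remark}[On the parametrization]\label{r:diff}\em
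The neighborhood $\Lambda_*$ exists whenever $\phi_\z$ is continuous, and so
always over $\C$. A real $\phi$ that is merely differentiable can be replaced as
follows. Let $\g$ consist of $r$ components of $\f$ with independent gradients
at $\x_*$. By the implicit function theorem, $\g^{-1}(\bo)$ is a $k$-dimensional
$C^2$ graph near $\x_*$. The mapping $\phi$ sends a neighborhood of $\z_*$ into
this graph. A continuous injection between $k$-dimensional manifolds is open
(Brouwer's invariance of domain), so the image is a neighborhood of $\x_*$ in the
graph. Thus $\f$ and $\g$ have the same zeros near $\x_*$, and the graph supplies
a $C^2$ parametrization.
\end{remark}

\section{Convergence on exact equations}

The following is the Convergence Theorem of \cite{Zeng}. The first inequality
in (\ref{rate}) is quadratic convergence in the usual sense. The second is a
bound of the form $\mathrm{const}\cdot h^{2^j}$ with $h<1$, which is the sense
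used in \cite{Zeng}.

\begin{theorem}[Quadratic Convergence]\label{t:main}
Suppose $\x_*$ is a semiregular zero of a smooth mapping $\f$, and let
$r=\rank J(\x_*)$. Given an open neighborhood $\Omega_1$ of $\x_*$, there are an
open neighborhood $\Omega_0$ of $\x_*$ and a constant $c>0$ with the following
property. For each $\x_0\in\Omega_0$, the iteration {\em(\ref{ni})} is well
defined and tends to a semiregular zero $\hat\x\in\Omega_1$ in the same branch
as $\x_*$, and for all $j\ge0$,
\begin{equation}\label{rate}
\|\x_{j+1}-\hat\x\|\le 3c\,\|\x_j-\hat\x\|^2, \qquad
\|\x_j-\hat\x\|\le \tfrac{3}{c}\,8^{-2^j}.
\end{equation}
\end{theorem}

{\em Proof.}
Choose $W\subset\Omega_1$ in \S\ref{s:semi} and put $c=5L/(2\sg)$. Take $\delta$
as in Lemma~\ref{l:near}, with $S_\delta\subset W$ and $c\,\delta\le\frac12$.
For $\x\in S_\delta$, let $\p$ be a nearest point of $M$, and write $\e=\x-\p$
and $A=J(\x)$. Then
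\begin{equation}\label{split}
N(\x)-\p = (I-A_r^\dagger A)\,\e + A_r^\dagger\big(A\e-\f(\x)\big).
\end{equation}
By Lemma~\ref{l:near}, we may apply Lemma~\ref{l:mat} with $B=J(\p)$, so the
first term has norm at most $2L\|\e\|^2/\sg$. By (\ref{taylor}) and
$\f(\p)=\bo$, the second has norm at most $L\|\e\|^2/(2\sg)$.
Since $\|\e\|=d(\x)<\delta$, we conclude that
\begin{equation}\label{step}
d(N(\x)) \le \|N(\x)-\p\| \le c\,d(\x)^2 \le \tfrac12\,d(\x).
\end{equation}

Let $K(\x)$ be the closed ball with center $\x$ and radius $3\,d(\x)$.
By (\ref{step}), each of $\|N(\x)-\x\|$ and $3\,d(N(\x))$ is at most
$\frac32\,d(\x)$. Therefore
\[
K(N(\x))\subset K(\x) \qquad\mbox{for all } \x\in S_\delta .
\]
Take $\x_0\in\Omega_0:=S_{\delta/4}$, so that $K(\x_0)\subset S_\delta$.
By induction all iterates are defined, and
$S_\delta\supset K(\x_0)\supset K(\x_1)\supset\cdots$ with radii at least halved
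each time. The balls shrink to a point $\hat\x=\lim\x_j$, and
$d(\hat\x)=\lim d(\x_j)=0$. Hence $\hat\x\in M\subset\Omega_1$, and by
Lemma~\ref{l:near} it is a semiregular zero in the same branch as $\x_*$.
Because $\hat\x$ lies in every $K(\x_j)$ and in $M$,
\[
\|\x_{j+1}-\hat\x\| \le 3\,d(\x_{j+1}) \le 3c\,d(\x_j)^2
\le 3c\,\|\x_j-\hat\x\|^2 .
\]
Likewise $\|\x_j-\hat\x\|\le3\,d(\x_j)\le\frac3c\,(c\,d(\x_0))^{2^j}$,
where $c\,d(\x_0)\le\frac18$. \qed

\begin{remark}[On stationary points]\label{r:stat}\em
If $\x\in\Omega_0$ and $J(\x)_r^\dagger\,\f(\x)=\bo$, the iteration from $\x$ is
constant, so $\x=\hat\x\in M$. In particular $M$ contains every zero in
$\Omega_0$. Thus the Stationary Point Property and the Local Invariance of
Semiregularity, which are lemmas toward the theorem in \cite{Zeng}, are here
consequences of it.
\end{remark}

\section{Convergence on perturbed equations}\label{s:pert}

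Now let $\f(\x,\y)$ depend on data $\y$, with partial Jacobians $\f_\x$ and
$\f_\y$. At inexact data there may be no zeros. We therefore obtain convergence
as Zeng does, by comparing consecutive steps, and the next lemma supplies the one
matrix bound this requires. The error bound then comes directly from the
identity (\ref{split}), whereas \cite{Zeng} runs a second iteration at the exact
data.

\begin{lemma}\label{l:wedin}
Let $\sg>0$, and suppose $\sg_r\ge\sg\ge2\sg_{r+1}$ for both of the equally sized
matrices $A$ and $B$. Then
$\|B_r^\dagger(I-AA_r^\dagger)\|\le2\,\|B-A\|/\sg^2$.
\end{lemma}

{\em Proof.}
Put $P=I-AA_r^\dagger$, $Q=I-A_r^\dagger A$ and $T=A-A_r$. Then
$T=PA=AQ=PT=TQ$ and $\|T\|\le\sg/2$. Let $B_r=UDV^\h$ be a singular value
decomposition with $D$ of size $r\times r$. From $UD=BV$ and $VD=B^\h U$,
\[
PUD=P(B-A)V+T\,QV, \qquad QVD=Q(B-A)^\h U+T^\h PU.
\]
So $t=\max\{\|PU\|,\|QV\|\}$ satisfies $\sg t\le\|B-A\|+\sg t/2$, that is,
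$t\le2\|B-A\|/\sg$. Finally $B_r^\dagger P=VD^{-1}(PU)^\h$ has norm at most
$t/\sg$. \qed

\begin{theorem}[Convergence with Inexact Data]\label{t:pert}
Let $(\x,\y)\mapsto\f(\x,\y)$ be smooth, and let $\x_*$ be a semiregular zero of
$\f(\cdot,\y_*)$ with $r=\rank\f_\x(\x_*,\y_*)>0$ and $\f_\y(\x_*,\y_*)\ne O$.
There are neighborhoods $\Omega_0$ and $\Omega_*$ of $\x_*$ and $\Sigma_*$ of
$\y_*$ such that, for all $\x_0\in\Omega_0$ and $\y\in\Sigma_*$, the iteration
\[
\x_{j+1}=\x_j-\f_\x(\x_j,\y)_r^\dagger\,\f(\x_j,\y)
\]
tends to a point $\tilde\x\in\Omega_*$ with
$\|\x_{j+1}-\tilde\x\|\le\frac12\|\x_j-\tilde\x\|$ and
$\f_\x(\tilde\x,\y)_r^\dagger\,\f(\tilde\x,\y)=\bo$. Moreover
\begin{equation}\label{err}
\|\tilde\x-\hat\x\|\le
8\,\|\f_\x(\x_*,\y_*)^\dagger\|\,\|\f_\y(\x_*,\y_*)\|\,\|\y-\y_*\|
\end{equation}
for some semiregular zero $\hat\x$ of $\f(\cdot,\y_*)$ in the same branch as
$\x_*$.
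\end{theorem}

{\em Proof.}
Put $\sg=\frac12\sg_r(\f_\x(\x_*,\y_*))$ and $\mu=2\|\f_\y(\x_*,\y_*)\|$.
Choose open balls $W$ and $\Sigma$ centered at $\x_*$ and $\y_*$ such that, on
$W\times\Sigma$, we have $\|\f_\y\|\le\mu$, and $\f_\x$ satisfies (\ref{gap})
and has a Lipschitz constant $L>0$. Let $c=5L/(2\sg)$, and apply \S\ref{s:semi}
to $\f(\cdot,\y_*)$. Take $\delta$ as in Lemma~\ref{l:near}, smaller than the
radii of both balls, with $c\,\delta\le\frac14$ and
\[
c\,\|\f(\x,\y)\|\le\tfrac14\,\sg
\qquad\mbox{whenever $\x\in S_\delta$ and $\|\y-\y_*\|<\delta$.}
\]
Set $\Omega_*=S_\delta$. Choose $\Omega_0$ and $\Sigma_*$ so that
$\varepsilon:=\|\y-\y_*\|<\delta$ and
$\|\x_0-\x_*\|+2\|\f(\x_0,\y)\|/\sg<\delta$ for all
$(\x_0,\y)\in\Omega_0\times\Sigma_*$.

Write $\f_j=\f(\x_j,\y)$ and $\s_j=\x_j-\x_{j+1}$. Suppose
$\x_j,\x_{j+1}\in S_\delta$, and let $A$ and $B$ be the values of
$\f_\x(\cdot,\y)$ at these two points. By (\ref{taylor}), $\f_{j+1}$ is within
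$\frac L2\|\s_j\|^2$ of $\f_j-A\s_j=(I-AA_r^\dagger)\f_j$.
Lemma~\ref{l:wedin} and $\|\s_j\|\le\|\f_j\|/\sg$ give
\[
\|\s_{j+1}\|=\|B_r^\dagger\,\f_{j+1}\|
\le\frac{2L}{\sg^2}\,\|\s_j\|\,\|\f_j\|+\frac{L}{2\sg}\,\|\s_j\|^2
\le\frac c\sg\,\|\f_j\|\,\|\s_j\|\le\frac14\,\|\s_j\|.
\]
By induction the iterates stay in the closed ball of radius $\frac43\|\s_0\|$
about $\x_0$, which lies in $S_\delta$, and they converge to a point $\tilde\x$
of that ball. Summing the steps gives $\|\x_{j+1}-\tilde\x\|\le\frac13\|\s_j\|$.
Hence $\|\x_j-\tilde\x\|\ge\frac23\|\s_j\|$, and the stated rate follows.

Let $G=\f_\x(\tilde\x,\y)$ and, as before, $A=\f_\x(\x_j,\y)$. In
\[
G_r^\dagger\,\f_j=G_r^\dagger(I-AA_r^\dagger)\,\f_j+G_r^\dagger A\,\s_j
\]
both terms on the right tend to $\bo$, the first by Lemma~\ref{l:wedin}.
So $G_r^\dagger\,\f(\tilde\x,\y)=\bo$.

Let $\hat\x$ be a point of $M$ nearest to $\tilde\x$, and put
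$\e=\tilde\x-\hat\x$. As in (\ref{split}),
\[
\e=(I-G_r^\dagger G)\,\e+G_r^\dagger\big(G\e-\f(\tilde\x,\y)\big).
\]
Bound the first term by Lemma~\ref{l:mat} with $B=\f_\x(\hat\x,\y_*)$, and the
second by (\ref{taylor}) and $\|\f(\hat\x,\y)\|\le\mu\varepsilon$.
Since $\|\e\|<\delta$ and $\varepsilon<\delta$,
\[
\|\e\|\le c\,(\|\e\|+\varepsilon)\,\|\e\|+\mu\varepsilon/\sg
\le\tfrac12\|\e\|+\mu\varepsilon/\sg .
\]
Thus $\|\e\|\le2\mu\varepsilon/\sg$, which is (\ref{err}). \qed

The bound (\ref{err}) implies the one in \cite{Zeng}, which carries an extra
factor $1/(1-h)$ with $0<h<1$ and an added term $O(\|\y-\y_*\|^2)$.

\section{A geometric consequence}\label{s:geo}

Zeng explains, by linearization and by examples, that (\ref{ni}) heads roughly
for the solution closest to the initial iterate. The estimate (\ref{step}) makes
this precise.

\begin{corollary}[The Limit and the Nearest Zero]
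In Theorem~\ref{t:main}, let $\x_0$ be sufficiently close to $\x_*$ and let $\p$
be a zero of $\f$ nearest to $\x_0$. Then
\begin{equation}\label{geo}
\|\hat\x-\p\|\le4c\,\|\x_0-\p\|^2 .
\end{equation}
\end{corollary}

{\em Proof.}
Use the notation in the proof of Theorem~\ref{t:main}, and take
$\x_0\in S_{\delta/8}$. Any zero within $\|\x_0-\x_*\|$ of $\x_0$ lies in
$\Omega_0$, hence in $M$ by Remark~\ref{r:stat}. So the zeros nearest to $\x_0$
are exactly the points of $M$ nearest to $\x_0$. By (\ref{step}) and
$\hat\x\in K(\x_1)$, we have
$\|\hat\x-\p\|\le3\,d(\x_1)+\|\x_1-\p\|\le4c\,d(\x_0)^2$. \qed

\section{Conclusion}

Measured from a zero $\p$, the error after one rank-$r$ Newton step has the two
parts shown in (\ref{split}). One is the usual Taylor remainder. The other is the
component of $\x-\p$ that the truncated Jacobian does not see. Near a semiregular
zero, choosing $\p$ nearest to $\x$ makes this component quadratically small as
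well, and Zeng's theorem follows from the nested ball principle.

\end{document}
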